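# Approximating the Diffusion Kernel for Permutations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the diffusion kernel generated by adjacent transpositions on the symmetric group admits a fully polynomial randomized approximation scheme. The result holds for every pair of permutations and every positive value of the diffusion parameter. Earlier evaluation methods take time exponential in the number of items. Our algorithm samples the paths joining two permutations with a simple Metropolis chain, which we prove to be rapidly mixing by means of a quadratic potential on concordant pairs. We extend the result to top-$k$ rankings and to arbitrary rankings with ties, and we show how to obtain positive semidefinite Gram matrices for kernel algorithms.

## 1 Introduction

The smallest change one can make to a ranking of $n$ items is to swap two items of consecutive ranks. These swaps turn the $n!$ rankings into a graph, and a random walk on this graph is a basic model for noise in votes, preferences and other rank data.

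The transition probabilities of the continuous-time walk form the *diffusion kernel* of the graph [12]. This kernel is positive definite, and it is the counterpart for graphs of the Gaussian kernel. Kondor and Barbosa [11] proposed it as a basis for learning from total and partial rankings.

The obstacle has been its cost. The Fourier methods of [11] need exponential time for total rankings. For partial rankings of $k$ items they need $O((2k)^{2k+3})$ operations after a precomputation. This cost led Jiao and Vert [8] to propose the Kendall and Mallows kernels as substitutes, and later work developed these kernels further [17, 15].

Other available tools do not remove the obstacle. Character expansions apply to the walk generated by all transpositions [3, 5], which ignores the order of the ranks. Bethe ansatz formulas for exclusion processes involve factorially many signed terms [19]. Mixing time estimates [13] concern the walk close to equilibrium. Direct simulation does not help either, since even the largest entry of the kernel can be of order $1/n!$.

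In this paper we prove that the diffusion kernel can be approximated to any relative accuracy in randomized polynomial time. To our knowledge, this is the first such algorithm. Equivalently, it approximates every transition probability of the interchange process on a path, however small that probability is. The same holds for the kernel between two top-$k$ rankings, with no restriction on $k$. The main step is a polynomial mixing bound for a Markov chain on paths with prescribed endpoints.

The proof borrows several ideas. We decompose variance recursively, as in [6]. We control a transport of signed mass by a quadratic form with at most one positive direction. This plan comes from work on log-concave polynomials and matroids [1, 4], most directly from approximate counting of common bases [18]. The moves of our chain extend the flips of subword complexes [9], and our condition on weights relaxes Yang's parametrization [20]. The quadratic form was suggested by the geometry of lower-upper varieties [10]. The mixing proof itself is elementary and uses no theorem from these works.

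Section 2 states the main results, and Section 3 proves the mixing bound. Section 4 deduces the approximation scheme for total and partial rankings together. Section 5 relates the diffusion kernel to the Mallows kernel, and Section 6 treats Gram matrices. Two calculations are deferred to the appendix.

## 2 The diffusion kernel for permutations

A permutation $\sigma\in\mathbb S_n$ gives rank $\sigma(a)$ to item $a\in[1,n]$. We picture the items on a line, with ranks increasing from left to right. If $s_i=(i,i+1)$, then $s_i\sigma$ swaps the items of ranks $i$ and $i+1$. For a pair of items $\alpha=\{a<b\}$ we write $t_\alpha=(a,b)$, so that $\sigma t_\alpha$ exchanges their ranks. The pair is *concordant* in $\sigma$ if $\sigma(a)<\sigma(b)$, and *discordant* otherwise.

For a function $p$ on $\mathbb S_n$, let $S_ip(\sigma)=p(s_i\sigma)$. The diffusion kernel with parameter $\beta>0$ is

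$$K^\beta_{\rm dif}(\sigma,\sigma')=[e^{\beta\Delta}]_{\sigma,\sigma'},\qquad \Delta=\sum_{i=1}^{n-1}(S_i-I).$$

**Theorem 1.** *There is a randomized algorithm which, given $\sigma,\sigma'\in\mathbb S_n$, a rational $\beta>0$ and $\varepsilon,\delta\in(0,1)$, returns $K^\beta_{\rm dif}(\sigma,\sigma')$ within relative error $\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in $n$, $1/\varepsilon$, $\log(1/\delta)$ and the bit length of $\beta$.*

We work with a discretized diffusion. A *circuit* is a list of $M$ gates $(i_k,u_k)$, with $i_k\in[1,n-1]$ and weights $u_k\in(0,1]$. Let $Y$ be a Young subgroup, that is, the group of permutations preserving each interval of some partition of $[1,n]$ into intervals. The case $Y=\{\mathrm{id}\}$ suffices for Theorem 1. Define

$$p_0=\mathbb 1_Y,\qquad p_k=(I+u_kS_{i_k})\,p_{k-1}.$$

A *path* is a string $\omega=(\omega_k,\dots,\omega_1)\in\{0,1\}^k$. It acts on a permutation by visiting gates $k,k-1,\dots,1$ in this order and performing the swap $s_{i_j}$ when $\omega_j=1$. Let $\Omega_k(\sigma)$ be the set of paths that carry $\sigma$ into $Y$. Then

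$$p_k(\sigma)=\sum_{\omega\in\Omega_k(\sigma)}w(\omega),\qquad w(\omega)=\prod_j u_j^{\omega_j}.$$

We call the circuit *admissible* if there are vectors $\xi^1,\dots,\xi^M\in\mathbb R^n$ such that:

**(i)** $u_k=\xi^k_{i_k+1}-\xi^k_{i_k}$ for every $k$;

**(ii)** the vector $\xi^1$ and all the differences $\xi^{k+1}-\xi^k\circ s_{i_k}$ are nondecreasing.

It has *margin* $\eta$ if consecutive entries of each of these differences increase by at least $\eta$.

Our examples are built from sweeps. A *sweep* of an interval $[l,r]$ with weight $u$ is the list of gates $(l,u),(l+1,u),\dots,(r-1,u)$.

**Lemma 1.** *A concatenation of sweeps is admissible if each interval is contained in, or disjoint from, each earlier one.*

*Proof.* During a sweep of $[l,r]$ with weight $u$, assign to the gate $(i,u)$ the vector $\xi_j=\theta_j-u\mathbb 1_{\{j=i\}}$. For the first sweep take $\theta_j=-u\mathbb 1_{\{j<l\}}$. Within a sweep the differences in (ii) vanish.

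On passing to a sweep of $[l',r']$ with weight $u'$, add $u\mathbb 1_{\{j>r\}}-u'\mathbb 1_{\{j<l'\}}$ to $\theta_j$. The difference in (ii) is then $u\mathbb 1_{\{j\ge r\}}-u'\mathbb 1_{\{j\le l'\}}$, which is nondecreasing. The vector $\theta$ jumps only at boundaries of the current or earlier intervals. It is therefore constant on the current interval, which gives (i). □

---

**Algorithm 1** One step of the Metropolis chain on paths.

**Input:** a path $\omega\in\Omega_M(\sigma)$.

1. With probability $1/2$, keep $\omega$ and stop.
2. Choose $j,j'\in[1,M]$ independently and uniformly. Obtain $\omega'$ by flipping the one or two bits indexed by $\{j,j'\}$.
3. If $\omega'\in\Omega_M(\sigma)$, replace $\omega$ by $\omega'$ with probability $\min\{1,w(\omega')/w(\omega)\}$.

**Output:** $\omega$.

---

This chain is reversible with respect to the distribution proportional to $w$.

**Theorem 2.** *Consider an admissible circuit with weights in $[u_*,1/2]$, any Young subgroup $Y$, and any $\sigma$ with $p_M(\sigma)>0$.*

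*(a) Algorithm 1 has spectral gap at least $u_*^3/(1024\,nM^5)$.*

*(b) If the weights are rational, $p_M(\sigma)$ can be estimated within relative error $\varepsilon$, with probability $1-\delta$, in time polynomial in the input size, $1/u_*$, $1/\varepsilon$ and $\log(1/\delta)$.*

## 3 Rapid mixing of the chain on paths

We split $\Omega_k(\sigma)$ according to the first bit and compare the means of a function on the two parts. The comparison amounts to transporting a signed measure of total mass zero. Each further split creates an imbalance that must also be transported, and these corrections could in principle grow exponentially. The following potential prevents that growth.

### 3.1 A quadratic potential

A *demand* is a number $c$ together with a real vector $d=(d_\alpha)$ indexed by pairs of items. For a function $p$ and a vector $\xi\in\mathbb R^n$, set

$$B_\alpha p(\sigma)=\mathbb 1_{\{\alpha\text{ concordant in }\sigma\}}\,p(\sigma t_\alpha),\qquad B=\sum_\alpha d_\alpha B_\alpha,$$

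$$X_\xi p(\sigma)=\sum_{\alpha=\{a<b\}}d_\alpha^2\,(\xi_{\sigma(b)}-\xi_{\sigma(a)})\,B_\alpha p(\sigma).$$

For a triple $T$ of items, rename its members $1<2<3$ and put

$$x=d_{12},\qquad y=d_{23},\qquad z=d_{13},\qquad \kappa=x+y-z.$$

Write $[231]$ for the value of $p$ at the permutation obtained from $\sigma$ by rearranging these items, within their three positions, in the order $2,3,1$. Other orders are written similarly. According to the left-to-right order of $T$ in $\sigma$, define

$$W_Tp(\sigma)=\begin{cases}(x^2+2xy)[231]+(y^2+2xy)[312]-\kappa^2[321]&\text{for the order }123,\\ (2yz-y^2)[321]&\text{for the order }213,\\ (2xz-x^2)[321]&\text{for the order }132,\\ 0&\text{otherwise.}\end{cases}$$

Let

$$W=\sum_{\alpha\cap\alpha'=\emptyset}d_\alpha d_{\alpha'}B_\alpha B_{\alpha'}+\sum_TW_T,$$

where the first sum runs over ordered couples $(\alpha,\alpha')$. The *mass*, *size* and *potential* of the demand at $\sigma$ are

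$$L=cp(\sigma)+Bp(\sigma),\qquad N=\sum_\alpha d_\alpha^2B_\alpha p(\sigma),$$

$$\Gamma=c^2p(\sigma)+2cBp(\sigma)+(W-X_\xi)p(\sigma).$$

They depend on $d_\alpha$ only when $\alpha$ is concordant in $\sigma$. We write $L(\sigma;c,d)$ and $\Gamma(\sigma;c,d)$ when the arguments matter. Finally, let

$$\Psi_\alpha(\sigma)=(L-\Gamma)(\sigma;0,\mathbb 1_\alpha),$$

where $\mathbb 1_\alpha$ is the coordinate vector of $\alpha$. This quantity vanishes if $\alpha$ is discordant.

We now compute the effect of one gate. Fix $i$ and $\sigma$, write $S=S_i$, and let $\gamma$ be the pair of items of ranks $i,i+1$. Put $v=d_\gamma$ if $\gamma$ is concordant and $v=-d_\gamma$ otherwise.

Call an item $m$ *outer* if it is larger than both items of $\gamma$ and lies to their right, or is smaller than both and lies to their left. Using the triple $\gamma\cup\{m\}$, let $\kappa_m$ be the corresponding value of $\kappa$, and let

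$$e_m=[231]-[321]\quad(m\text{ on the right}),\qquad e_m=[312]-[321]\quad(m\text{ on the left}).$$

All sums over $m$ run over outer items. For a pair $\alpha$ occupying ranks $j<j'$, put

$$\chi_\alpha=\mathbb 1_{\{j=i\}}-\mathbb 1_{\{j=i+1\}}+\mathbb 1_{\{j'=i+1\}}-\mathbb 1_{\{j'=i\}}.$$

**Lemma 2.** *For every $p$ and $d$,*

$$(BS-SB)p(\sigma)=vp(\sigma),\tag{1}$$

$$(WS-SW)p(\sigma)=2vBp(\sigma)-\sum_\alpha\chi_\alpha d_\alpha^2B_\alpha p(\sigma)-\sum_m\kappa_m^2e_m.\tag{2}$$

*If $\gamma$ is concordant, adding $h$ to $d_\gamma$ increases $Wp(\sigma)$ by*

$$2hBp(s_i\sigma)+\sum_m(2h\kappa_m+h^2)e_m.\tag{3}$$

The proof is a check on the six orders of a triple and is given in the appendix.

Suppose now that $\xi_{i+1}-\xi_i=u$. Primes will denote quantities computed with $p'=(I+uS)p$ and $\xi'=\xi\circ s_i$. Put $\sigma_0=\sigma$ and $\sigma_1=s_i\sigma$. Let $P$ be the value of $p$ at whichever of these two permutations has $\gamma$ discordant. If $\gamma$ is concordant in $\sigma$, then (3) with $d=0$ and $h=1$ shows that $Wp(\sigma)=\sum_me_m$ for the vector $\mathbb 1_\gamma$. Hence

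$$\Psi_\gamma(\sigma)=(1+u)P-\sum_me_m.\tag{4}$$

Given $h\in\mathbb R$, we split a demand $(c,d)$ into two demands as follows.

| $\gamma$ in $\sigma$ | demand at $\sigma_0$ | demand at $\sigma_1$ |
|---|---|---|
| concordant | $(c+ud_\gamma,\ d+uh\mathbb 1_\gamma)$ | $(c-h,\ d)$ |
| discordant | $(c-uh,\ d)$ | $(c,\ d\text{ with }d_\gamma\text{ set to }h)$ |

Let $L_b,N_b,\Gamma_b$ be the mass, size and potential of the demand at $\sigma_b$, computed with $p$ and $\xi$. In the discordant case nothing at $\sigma$ depends on $d_\gamma$, so we may assume $d_\gamma=h$ from the start.

**Lemma 3.** *For every $h$, we have $L'=L_0+uL_1$ and*

$$\Gamma_0+u\Gamma_1-\Gamma'=\begin{cases}u\sum_m(\kappa_m+h)^2e_m+u(1-u)h^2\,\Psi_\gamma(\sigma)&\text{if }\gamma\text{ is concordant},\\ u\sum_m\kappa_m^2e_m&\text{if }\gamma\text{ is discordant}.\end{cases}$$

*Proof.* From the definitions,

$$(X_{\xi'}-X_\xi)p(\sigma)=-u\sum_\alpha\chi_\alpha d_\alpha^2B_\alpha p(\sigma),\qquad (X_{\xi'}S-SX_\xi)p(\sigma)=-uv^2p(\sigma).$$

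In the second identity, all pairs other than $\gamma$ cancel. Combining these identities with (2) removes the terms in $\chi_\alpha$ and leaves

$$\big[(W-X_{\xi'})(I+uS)-(I+uS)(W-X_\xi)\big]p(\sigma)=2uvBp(\sigma)+u^2v^2p(\sigma)-u\sum_m\kappa_m^2e_m.$$

Together with (1), this gives

$$\begin{aligned}L'(\sigma;c,d)&=L(\sigma_0;c+uv,d)+uL(\sigma_1;c,d),\\ \Gamma'(\sigma;c,d)&=\Gamma(\sigma_0;c+uv,d)+u\Gamma(\sigma_1;c,d)-u\sum_m\kappa_m^2e_m.\end{aligned}\tag{5}$$

This proves the discordant case, and the concordant case when $h=0$.

In the concordant case, a general $h$ adds $uhP$ to $L_0$ and subtracts $uhP$ from $uL_1$. By (3), it adds to $\Gamma_0$ the amount

$$2uh\big(cP+Bp(\sigma_1)\big)+2uh\sum_m\kappa_me_m+u^2h^2\Big(\sum_me_m-uP\Big).$$

It adds $-2uh(cP+Bp(\sigma_1))+uh^2P$ to $u\Gamma_1$. Therefore

$$\Gamma_0+u\Gamma_1-\Gamma'=u\sum_m(\kappa_m+h)^2e_m+u(1-u)h^2\Big((1+u)P-\sum_me_m\Big),$$

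and (4) concludes the proof. □

It remains to determine the signs. Call $p\ge0$ *monotone* if $p(\sigma t_\alpha)\le p(\sigma)$ whenever $\alpha$ is concordant in $\sigma$. This is monotonicity in the Bruhat order, a known property of the continuous-time kernel [16]. It implies $e_m\ge0$. It also implies that $L=N=\Gamma=0$ wherever $p(\sigma)=0$, since every permutation appearing in these quantities is reached from $\sigma$ by exchanging concordant pairs.

**Lemma 4.** *In an admissible circuit, every $p_k$ is monotone. For $0\le k<M$, all the $\Psi_\alpha$ computed with $(p_k,\xi^{k+1})$ are nonnegative. For $k=0$ we also have $\Gamma\le L^2-N$.*

*Proof.* A pair that is discordant in an element of $Y$ lies in a single interval of the partition defining $Y$. Hence $p_0$ is monotone, and all our quantities vanish outside $Y$.

For $\sigma\in Y$, only the concordant pairs and the triples lying in a single interval contribute, and all their brackets equal $1$. The three nonzero cases of $W_T$ become

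$$2xy+2xz+2yz-z^2,\qquad 2yz-y^2,\qquad 2xz-x^2.$$

Thus $Wp_0\le\sum_{\alpha\ne\alpha'}d_\alpha d_{\alpha'}$, with the sum taken over contributing pairs. Also $X_{\xi^1}p_0\ge0$ by (ii). These bounds give $\Gamma\le L^2-N$ and $\Psi_\alpha\ge0$.

Now apply one gate to a monotone $p$ with $\Psi\ge0$, and let $\alpha$ be concordant in $\sigma$. If $\alpha\ne\gamma$, then $\alpha$ is also concordant in $\sigma_1$, so $p'(\sigma t_\alpha)\le p'(\sigma)$ term by term. Moreover, (5) with $c=0$ and $d=\mathbb 1_\alpha$ gives

$$\Psi'_\alpha(\sigma)\ge\Psi_\alpha(\sigma_0)+u\Psi_\alpha(\sigma_1)\ge0.$$

If $\alpha=\gamma$, then $p'(\sigma_0)-p'(\sigma_1)=(1-u)(p(\sigma)-P)\ge0$. Equations (5) and (4) give

$$\begin{aligned}\Psi'_\gamma(\sigma)&=\Psi_\gamma(\sigma)+(u-u^2)p(\sigma)-2uP+u\sum_me_m\\&=(1-u)\Psi_\gamma(\sigma)+u(1-u)\big(p(\sigma)-P\big)\ \ge\ 0.\end{aligned}$$

Finally, adding a nondecreasing vector to $\xi'$ can only increase $\Psi'$. □

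### 3.2 Transport of demands

For $f:\Omega_k(\sigma)\to\mathbb R$, define the energy

$$\mathcal E(f)=\sum_{\{\omega,\omega'\}}\min\{w(\omega),w(\omega')\}\,\big(f(\omega)-f(\omega')\big)^2,$$

where the sum runs over pairs of paths at Hamming distance one or two.

Let $\alpha$ be concordant in $\sigma$, and run a path $\omega\in\Omega_k(\sigma t_\alpha)$ from $\sigma t_\alpha$. If it ever swaps the two items of $\alpha$ with each other, let $\rho_\alpha\omega$ be $\omega$ with the first such bit set to zero. Otherwise let $\rho_\alpha\omega=\omega$.

In both cases $\rho_\alpha\omega\in\Omega_k(\sigma)$. In the first case, the runs from $\sigma$ and $\sigma t_\alpha$ coincide after the altered gate. In the second, $\alpha$ is still discordant at the end of the run from $\sigma t_\alpha$, so $t_\alpha\in Y$.

A demand therefore defines a signed measure on $\Omega_k(\sigma)$:

$$\Lambda(f)=c\sum_{\omega\in\Omega_k(\sigma)}w(\omega)f(\omega)+\sum_{\alpha\text{ concordant}}d_\alpha\sum_{\omega\in\Omega_k(\sigma t_\alpha)}w(\omega)f(\rho_\alpha\omega).$$

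Its total mass is $L$, computed with $p_k$.

For $k\ge1$, apply the notation of Section 3.1 to gate $k$, with $p=p_{k-1}$. Put $f_b(\omega)=f(b\omega)$ on $\Omega_{k-1}(\sigma_b)$. Then

$$\mathcal E(f)=\mathcal E(f_0)+u\,\mathcal E(f_1)+\mathcal E_\times,\tag{6}$$

where $\mathcal E_\times$ collects the pairs of paths with different first bits.

From now on, let $b$ be the bit for which $\gamma$ is concordant in $\sigma_b$, and let $\bar b=1-b$. Define

$$F=\sum_{\omega\in\Omega_{k-1}(\sigma_{\bar b})}w(\omega)\big(f_{\bar b}(\omega)-f_b(\rho_\gamma\omega)\big).$$

Distinct terms correspond to distinct pairs in $\mathcal E_\times$, and both paths of such a pair have weight at least $uw(\omega)$. The Cauchy–Schwarz inequality gives

$$F^2\le P\,\mathcal E_\times/u.\tag{7}$$

**Lemma 5.** *Suppose that the circuit has margin $\eta\in(0,1]$ and weights in $[u_*,1]$. Let $0\le k<M$, and compute $L,N,\Gamma$ with $(p_k,\xi^{k+1})$. If $L=0$, then for every $f$,*

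$$\Lambda(f)\le\mathcal E(f)-\frac{\Gamma}{u_*\eta}-\frac{N}{2u_*}.$$

*Proof.* If $k=0$ there is at most one path, so $\Lambda(f)=0$. The claim then follows from the bound $\Gamma\le-N$ of Lemma 4.

For $k\ge1$, split the demand as in Lemma 3. If $P>0$, the mass $L_{\bar b}$ is a nonconstant affine function of $h$, and we choose $h$ to make it zero. If $P=0$, this mass vanishes by monotonicity, and we take $h=0$. Since $L_0+uL_1=L=0$, both new demands have mass zero.

For $\alpha\ne\gamma$, the map $\rho_\alpha$ keeps the first bit and acts on the remaining bits. If $\gamma$ is concordant in $\sigma$, then $\rho_\gamma(0\omega)=0\rho_\gamma(\omega)$ and $\rho_\gamma(1\omega)=0\omega$. Substituting either row of the splitting table therefore gives

$$\Lambda(f)=\Lambda_0(f_0)+u\Lambda_1(f_1)+uhF,\tag{8}$$

where $\Lambda_0,\Lambda_1$ are the measures of the new demands.

We next bound the last term. In the discordant case, $h^2P\le N_1$. In the concordant case, $p_k(\sigma_1)\ge P$, so

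$$u^2h^2P\le2(d_\gamma+uh)^2P+2d_\gamma^2P\le2N_0+2N.$$

In both cases, (7) yields

$$|uhF|\le\mathcal E_\times+\frac{uh^2P}{4}\le\mathcal E_\times+\frac{N+N_0+uN_1}{2u_*}.\tag{9}$$

The margin and Lemmas 3 and 4 give

$$\Gamma+\eta N\le\Gamma'\le\Gamma_0+u\Gamma_1.\tag{10}$$

Apply the induction hypothesis to the first two terms of (8), and use (6) and (9). The terms in $N_0$ and $N_1$ cancel, leaving

$$\Lambda(f)\le\mathcal E(f)-\frac{\Gamma_0+u\Gamma_1}{u_*\eta}+\frac N{2u_*}.$$

Inequality (10) completes the induction. □

### 3.3 Proof of Theorem 2

**(a)** Let $\mathcal V(f)=\min_{a\in\mathbb R}\sum_\omega w(\omega)(f(\omega)-a)^2$. We first show that, for a circuit as in Lemma 5 and for $k\le M$,

$$\mathcal V(f)\le\frac{16k}{u_*^2\eta}\,\mathcal E(f)\qquad\text{on }\Omega_k(\sigma).\tag{11}$$

The case $k=0$ is trivial. If $P=0$, at most one value of the first bit occurs, and induction applies directly. Otherwise, let $\varphi_0,\varphi_1$ be the weighted means of $f_0,f_1$. One of the two parts has total weight at most $P$, so the law of total variance gives

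$$\mathcal V(f)\le\mathcal V(f_0)+u\mathcal V(f_1)+P(\varphi_0-\varphi_1)^2.$$

At level $k-1$ and at the permutation $\sigma_b$, consider the demand $c=-P/p_{k-1}(\sigma_b)$, $d=\mathbb 1_\gamma$. It has mass zero, and monotonicity gives

$$-\Gamma=\frac{P^2}{p_{k-1}(\sigma_b)}+uP-\sum_me_m\le2P.$$

Applying Lemma 5 to all real multiples of $f_b$, we obtain $\Lambda(f_b)^2\le8P\,\mathcal E(f_b)/(u_*\eta)$. Since $P(\varphi_{\bar b}-\varphi_b)=F+\Lambda(f_b)$, it follows that

$$P(\varphi_0-\varphi_1)^2\le\frac{2\mathcal E_\times}{u_*}+\frac{16\,\mathcal E(f_b)}{u_*\eta}\le\frac{16\,\mathcal E(f)}{u_*^2\eta}.$$

Induction and (6) now prove (11).

An admissible circuit need not have a positive margin, but a small perturbation creates one. Put $\eta=u_*/(2nM^2)$, $\zeta^1=0$ and

$$\zeta^{k+1}=\zeta^k\circ s_{i_k}+\eta\,(1,2,\dots,n).$$

Through (i), the vectors $\xi^k+\zeta^k$ define a circuit with margin $\eta$ and the same paths. Each gate weight changes by at most $\eta nM=u_*/(2M)$. The new gate weights thus lie in $[u_*/2,1]$, and each path weight changes by a factor in $[1/2,2]$.

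Applying (11) to the perturbed circuit and comparing $\mathcal V$ and $\mathcal E$ term by term, we obtain for the original circuit

$$\mathcal V(f)\le512\,nM^3u_*^{-3}\,\mathcal E(f).$$

The variance of $f$ is $\mathcal V(f)/p_M(\sigma)$, and the Dirichlet form of Algorithm 1 is at least $\mathcal E(f)/(2M^2p_M(\sigma))$. This proves (a).

**(b)** An initial path is found greedily, by swapping at each gate exactly when the pair at that gate is discordant. By monotonicity, this choice keeps $p_k$ positive until $k=0$.

A lazy reversible chain with gap $g$ and least stationary probability $\pi_{\min}$ is within total variation distance $\epsilon$ of equilibrium after $\lceil g^{-1}\log(1/(\epsilon\pi_{\min}))\rceil$ steps [14, Chapter 12]. Here $\pi_{\min}\ge(u_*/2)^M$, so (a) gives a polynomial-time sampler. The same holds on every nonempty $\Omega_k(\tau)$, because the first $k$ gates form an admissible circuit.

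We finish with the standard reduction from counting to sampling [7]. On $\Omega_k(\tau)$, the first bit equals $j\in\{0,1\}$ with probability

$$u_k^{\,j}\,p_{k-1}(s_{i_k}^{\,j}\tau)/p_k(\tau).$$

Estimate these two probabilities to additive accuracy $\varepsilon/(20M)$, with failure probability at most $\delta/M$. Choose a bit $j$ whose estimate is at least $1/2$, and continue from $s_{i_k}^{\,j}\tau$. Starting with $k=M$ and $\tau=\sigma$, this constructs a path $\omega$. The true probabilities multiply to $w(\omega)/p_M(\sigma)$. Dividing $w(\omega)$ by the product of the estimates therefore gives $p_M(\sigma)$ within relative error $\varepsilon$. □

## 4 Extension to partial rankings

A *ranking with ties* is an ordered partition of the $n$ items into buckets. Total rankings have only singleton buckets. A top-$k$ ranking has $k$ singleton buckets above one bucket containing all other items. We identify such a ranking with its set $R$ of compatible permutations, which is a coset $Y\sigma$ of a Young subgroup. Following [11, 8], set

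$$K^\beta_{\rm dif}(R,R')=\frac1{|R||R'|}\sum_{\sigma\in R}\sum_{\sigma'\in R'}K^\beta_{\rm dif}(\sigma,\sigma').$$

**Theorem 3.** *The conclusion of Theorem 1 holds for $K^\beta_{\rm dif}(R,R')$, for any two rankings with ties given by their buckets.*

For an interval $J$ of ranks, let $A_J=\sum_{i,i+1\in J}S_i$ and $\Delta_J=A_J-(|J|-1)I$. We need two estimates, both proved in the appendix.

**Lemma 6.** *(a) Given $T\ge1$ and $\epsilon\in(0,1)$, one can choose an integer $q\ge2T$, polynomial in $n,T,1/\epsilon$, with the following property. For every $J$ and $0<t\le T$, the operator of $q$ sweeps of $J$ with weight $t/q$ approximates $e^{tA_J}$ entrywise within relative error $\epsilon$.*

*(b) Let $\ell$ be the number of pairs of items that $R$ and $R'$ order strictly and oppositely. There is a constant $C=C(R,R')$ such that, for $0<\beta<1/(3n)$,*

$$C\beta^\ell\le e^{(n-1)\beta}K^\beta_{\rm dif}(R,R')\le\frac{C\beta^\ell}{1-3n\beta}.$$

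*Proof of Theorems 1 and 3.* Choose a rational $\epsilon$ between $\varepsilon/(200n)$ and $\varepsilon/(100n)$, and put

$$\beta_0=\frac{\epsilon}{3n},\qquad T=\big\lceil n^2\big(n\log n+\log(1/\epsilon)\big)\big\rceil.$$

On the permutations of an interval $J$ with $|J|\ge2$, the spectral gap of $-\Delta_J$ is $2-2\cos(\pi/|J|)\ge4/n^2$ [2]. Hence, for $t\ge T$, the operator $e^{t\Delta_J}$ is entrywise within relative error $\epsilon$ of the operator $\Pi_J$ that averages over permutations of the ranks in $J$.

If $\beta\ge T$, we can therefore return $1/n!$. If $\beta<\beta_0$, Lemma 6(b) reduces the problem to the parameter $\beta_0$: multiply that estimate by $(\beta/\beta_0)^\ell e^{(n-1)(\beta_0-\beta)}$.

Suppose then that $\beta_0\le\beta\le T$. The kernel is invariant under relabeling of the items, so we may assume that $R'=Y$ is a Young subgroup. Choose $\sigma\in R$, and let $J$ run over the intervals of ranks occupied by the nonsingleton buckets of $R$. Then

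$$K^\beta_{\rm dif}(R,R')=\frac1{|Y|}\Big(\prod_J\Pi_J\Big)e^{\beta\Delta}\mathbb 1_Y(\sigma).$$

Build a circuit from $q$ sweeps of $[1,n]$ with weight $\beta/q$, followed by $q$ sweeps of each $J$ with weight $T/q$. It is admissible by Lemma 1, it has polynomial size, and its weights lie in $[\beta_0/q,1/2]$.

All the operators involved are entrywise nonnegative, so their relative errors compound multiplicatively. Thus

$$\frac{p_M(\sigma)}{|Y|}\exp\Big(-(n-1)\beta-T\sum_J(|J|-1)\Big)$$

equals $K^\beta_{\rm dif}(R,R')$ up to a factor between $(1-\epsilon)^{n+1}$ and $(1+\epsilon)^{n+1}$. It remains to evaluate the exponential numerically and to estimate $p_M(\sigma)$ by Theorem 2(b), each within relative error $\epsilon$. □

## 5 Relation to the Mallows kernel

The Mallows kernel is $K_M^\lambda=e^{-\lambda n_d}$, where $n_d$ is the Kendall tau distance. As noted in [8], it depends only on the length of a shortest path between two permutations. For total rankings, the proof of Lemma 6(b) gives

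$$K^\beta_{\rm dif}(\sigma,\sigma')=\big(1+O(n\beta)\big)\,\frac{g(\sigma,\sigma')}{n_d(\sigma,\sigma')!}\,K_M^{\log(1/\beta)}(\sigma,\sigma')\qquad(n\beta\to0),$$

where $g$ is the number of shortest paths. So even for very small $\beta$, the diffusion kernel distinguishes pairs of permutations at the same Kendall distance. For larger $\beta$ it also weighs paths along which two items swap many times. These repeated swaps are handled by the concordant case of Lemma 3.

## 6 Application: Gram matrices for kernel algorithms

Estimating entries separately can destroy positive semidefiniteness. A small diagonal correction restores it.

**Corollary 1.** *Let $\mathbf K$ be the diffusion Gram matrix of $r$ rankings with ties, and let $\mathbf D$ be its diagonal. In time polynomial in $r$ and the parameters of Theorem 1, one can compute a symmetric matrix $\widetilde{\mathbf K}$ such that, with probability at least $1-\delta$,*

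$$\mathbf K\preceq\widetilde{\mathbf K}\preceq\mathbf K+\varepsilon\mathbf D.$$

*Proof.* By Theorem 3 and a union bound, we can compute a symmetric estimate $\widehat{\mathbf K}$ with entrywise relative error at most $\varepsilon/(4r)$. Since $\mathbf K$ is positive semidefinite, $|\mathbf K_{ab}|\le\sqrt{\mathbf K_{aa}\mathbf K_{bb}}$. It follows that

$$-\tfrac\varepsilon4\mathbf D\preceq\widehat{\mathbf K}-\mathbf K\preceq\tfrac\varepsilon4\mathbf D.$$

The diagonal of $\widehat{\mathbf K}$ lies between $\mathbf D/2$ and $3\mathbf D/2$. Adding $\varepsilon/2$ times this diagonal to $\widehat{\mathbf K}$ gives the claim. □

For total rankings, $\mathbf D$ is a multiple of the identity. Once the kernel is normalized to unit diagonal, the error is therefore no larger than a ridge term $\varepsilon I$.

## 7 Conclusion and discussion

We proved that the diffusion kernel on the symmetric group can be approximated to arbitrary relative accuracy in randomized polynomial time. The result covers every diffusion parameter and all rankings with ties. Exponential running time is therefore not inherent to learning with this kernel.

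The polynomial given by our proof has a high degree, and we have not tested the algorithm. The Kendall and Mallows kernels, which take $O(n\log n)$ operations, remain far cheaper. Finding the true mixing time of Algorithm 1 would be a first step toward a practical method.

Two extensions are left open. Interleaving partial rankings, which order only a subset of the items, are not cosets of Young subgroups and are not covered by Theorem 3. The biased adjacent transposition walk, whose equilibrium is the Mallows model, is not invariant under exchanges of items. Treating it would require a different potential.

## A Proof of lemmas

*Proof of Lemma 2.* Exchanging items commutes with swapping ranks. The only pair whose concordance differs between $\sigma$ and $s_i\sigma$ is $\gamma$, and $s_i\sigma t_\gamma=\sigma$. These facts give (1).

They also show that a term of $W$ contributes to the left side of (2) only if it has $\gamma$ as one of its two disjoint pairs, or if its triple contains $\gamma$. Terms of the first kind contribute $2v\sum_{\alpha\cap\gamma=\emptyset}d_\alpha B_\alpha p(\sigma)$, which matches the right side. On the right side, the terms with $\alpha=\gamma$ cancel because $\chi_\gamma=2$.

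It remains to prove, for each triple $T=\gamma\cup\{m\}$, that

$$(W_TS-SW_T)p(\sigma)=\sum_{\alpha\subset T,\ \alpha\ne\gamma}(2v-\chi_\alpha d_\alpha)d_\alpha B_\alpha p(\sigma)-\mathbb 1_{\{m\text{ outer}\}}\kappa^2e_m.\tag{12}$$

Reversing both the ranks and the item labels preserves the definitions. It exchanges $x$ with $y$, the order $213$ with $132$, and the order $231$ with $312$. We may therefore assume that $m$ lies to the right of $\gamma$.

Then $S$ swaps the first two entries of every bracket. The coefficient $\chi$ is $+1$ for the first and third positions of the triple, and $-1$ for the second and third. The two sides of (12) are as follows.

| order | $v$ | left side | right side |
|---|---|---|---|
| $123$ | $x$ | $((x+y)^2-2yz)[321]+(y^2+2xy)[132]-\kappa^2[231]$ | $(2x-z)z[321]+(2x+y)y[132]-\kappa^2([231]-[321])$ |
| $213$ | $-x$ | $(2yz-(x+y)^2)[231]-(y^2+2xy)[312]+\kappa^2[321]$ | $(z-2x)z[231]-(2x+y)y[312]-\kappa^2([231]-[321])$ |
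| $132$ | $z$ | $(2xz-x^2)[231]$ | $(2z-x)x[231]$ |
| $312$ | $-z$ | $-(2xz-x^2)[321]$ | $(x-2z)x[321]$ |
| $231$, $321$ | $\pm y$ | $0$ | $0$ |

They agree because $\kappa^2=(x+y)^2-2yz-(2x-z)z$.

For (3), the terms with two disjoint pairs contribute $2h\sum_{\alpha\cap\gamma=\emptyset}d_\alpha B_\alpha p(s_i\sigma)$. For a triple containing $\gamma$, again assume that $m$ lies to the right. The increase of $W_Tp(\sigma)$ is:

- $2h(z[231]+y[312])+(2h\kappa+h^2)e_m$ for the order $123$;
- $2hx[321]$ for the order $132$;
- $0$ for the order $231$.

Apart from the term in $e_m$, each of these equals $2h\sum_{\alpha\subset T}d_\alpha B_\alpha p(s_i\sigma)$. Summing over the triples proves (3). □

*Proof of Lemma 6.* **(a)** An entry $Z$ of $e^{tA_J}$ is the sum of $t^j/j!$ over all words in the swaps of $J$ that join its two permutations, where $j$ is the length of the word. If there is no such word, both entries to be compared are zero. Otherwise, let $\ell\le n^2$ be the least length, so that $Z\ge t^\ell/\ell!$.

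In the product of $q$ sweeps, a word receives weight $E(t/q)^j$, where $E$ is its number of occurrences as a subsequence of the gates. An occurrence is determined by a weakly monotone choice of sweeps, and every strictly monotone choice is valid. Hence

$$\binom qj\le E\le\min\left\{\binom{q+j-1}j,\binom{nq}j\right\}.$$

The ratio $j!E/q^j$ of the two weights therefore differs from $1$ by at most $j^2/q$ when $j^2\le q$, and by at most $n^j$ in general.

Fix $j_0\ge n^2$ and $q\ge j_0^2$. Words of length at most $j_0$ contribute an error of at most $Zj_0^2/q$. There are at most $n^j$ words of length $j$, and $j!\ge\ell!(j-\ell)!$. The longer words thus contribute at most

$$\sum_{j>j_0}\frac{(n^2t)^j}{j!}\le Zn^{2\ell}\sum_{j>j_0}\frac{(n^2t)^{j-\ell}}{(j-\ell)!}\le Z\,n^{2\ell}\,2^{\ell-j_0}e^{2n^2T}.$$

This is at most $\epsilon Z/2$ for a suitable $j_0=O(n^2\log n+n^2T+\log(2/\epsilon))$. It suffices to take $q\ge\max\{2T,2j_0^2/\epsilon\}$.

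**(b)** Let $g_j$ count the choices of a starting permutation $\tau\in R$ and a word of $j$ swaps carrying it into $R'$. Put $z_j=g_j\beta^j/j!$. Then

$$Z:=\sum_jz_j=|R||R'|\,e^{(n-1)\beta}K^\beta_{\rm dif}(R,R').$$

Each of the $\ell$ oppositely ordered pairs must be swapped, so $g_j=0$ for $j<\ell$. If $j>\ell$, at least one of the following reductions applies.

- Some pair is swapped twice. Deleting these two letters preserves the endpoint.
- Some swapped pair is tied in $R'$. Deleting this letter keeps the endpoint in $R'$.
- Some swapped pair $\alpha$ is tied in $R$. Deleting this letter and replacing $\tau$ by $\tau t_\alpha\in R$ preserves the endpoint.

The original choice can be recovered from the shorter one, the type of reduction, and the positions and values of the deleted letters. Therefore

$$g_j\le2jn\,g_{j-1}+\binom j2n^2g_{j-2},\qquad z_j\le2n\beta\,z_{j-1}+\tfrac12(n\beta)^2z_{j-2}.$$

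Summing over $j>\ell$ gives $Z-z_\ell\le3n\beta Z$. The claim follows with $C=g_\ell/(\ell!\,|R||R'|)$. □
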